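# A Cube-Root Law for the Running Krasnosel'skii–Mann Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The running Krasnosel'skii–Mann iteration takes one averaged step for each sample of a time-varying nonexpansive operator. In the absence of a contraction, its standard guarantees are Euclidean, hold in mean, and presuppose slowly moving fixed points. We ask how large the residual can be at a given time when one knows only that the operator moves slowly. We determine the worst-case error floor over all normed spaces exactly, for every relaxation parameter and every concave modulus of variation, in terms of a scalar obstacle equation. If the operator moves by at most $\varepsilon$ per sample on a set of diameter $D$, the floor is asymptotic to an explicit multiple of $(\varepsilon D^2)^{1/3}$, whereas the theory of inexact iterations gives the exponent $1/4$. The best relaxation is $1/2$, with floor $(3\varepsilon D^2)^{1/3}$. We also find the sharp constants for Hilbert balls and for the associated evolution equation, and derive last-iterate bounds for running Douglas–Rachford splitting and running value iteration.

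## 1 Introduction

This paper determines the error floor of the running Krasnosel'skii–Mann (KM) iteration under slow variation of the operator. Running methods are used when a problem changes too quickly to be solved at each sampling time, so that a single step is made before the data are refreshed. Simonetto [1] observed that the running versions of many optimization algorithms have the form
$$x_{k+1}=(1-\alpha)x_k+\alpha\,\mathsf G_k(x_k),\tag{1}$$
with $\mathsf G_k$ nonexpansive. He proved that in Euclidean space the mean squared residual is eventually $O(\delta X)$, provided the images of the averaged operators are bounded by $X$ and some choice of fixed points moves by at most $\delta$ per sample.

The number $\delta$ describes the unknown solutions, and it need not be small when the data change slowly. For instance, the minimizer of $tx$ over $[-1,1]$ jumps at $t=0$. Nor does a small $\delta>0$ control individual iterates. The operators may equal the identity while the chosen fixed point wanders off, and then become the constant map onto that point.

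For a time-invariant operator there is a guarantee of a different kind, recalled in [1, Section 6]. The Baillon–Bruck bound [2, 3] holds at every iterate and in every normed space, and it does not mention fixed points. We ask for its running counterpart: *if the operator itself varies slowly, how small does the residual eventually become?*

Our contributions are the following.

*i)* We identify the worst-case floor exactly, and show that it is reached up to a transient $O(1/\sqrt k)$ (Theorem 3.1). The extremal operators share a fixed point, so in general norms even $\delta=0$ does not lower the floor.

*ii)* For Lipschitz variation we prove a cube-root law with its sharp constant, uniformly in $\alpha$, and show that $\alpha=1/2$ is optimal (Theorem 3.2).

*iii)* We obtain the sharp constants for Hilbert balls (Theorem 4.1) and in continuous time (Corollary 5.1), and show that no rule for choosing relaxations in $[0,1]$ improves the exponent.

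Section 2 recalls two known bounds, and Section 3 states the main theorems. Sections 4 and 5 treat Hilbert spaces and the evolution equation. Section 6 discusses related work. Sections 7 and 8 contain applications and a numerical example, and Section 9 concludes. The theorems are proved in the appendix.

**Notation.** We write $\mathbb N=\{0,1,\dots\}$ and $(t)_+=\max\{t,0\}$. Throughout, $\alpha\in(0,1)$ and $q=1-\alpha$. The cardinality of a set $I$ is $|I|$, and $\Pi_{\mathcal B}$ is the Euclidean projection onto $\mathcal B$. A *modulus* is a concave nondecreasing function $\omega:\mathbb N\to[0,\infty)$ with $\omega(0)=0$. Every modulus is subadditive.

## 2 Preliminaries

An operator $\mathsf G$ on a subset of a normed space is nonexpansive if $\|\mathsf G(x)-\mathsf G(y)\|\le\|x-y\|$ for all $x,y$. In that case $(1-\alpha)\mathsf I+\alpha\mathsf G$ is called $\alpha$-averaged. The residual at $x$ is $\|\mathsf G(x)-x\|$. The next two results serve for comparison and are not used in the proofs.

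**Proposition 2.1** *(Time-invariant operator [2, 3])* Let $\mathsf G_k=\mathsf G$ be a nonexpansive self-map of a convex set of diameter $D$ in a normed space. Then (1) satisfies
$$\|\mathsf G(x_{k+1})-x_{k+1}\|\le D/\sqrt{\pi\alpha qk}.$$

**Proposition 2.2** *(Slowly moving fixed points [1, Theorem 3.1(a)])* In Euclidean space, let the $\alpha$-averaged operators $(1-\alpha)\mathsf I+\alpha\mathsf G_k$ have compact images bounded by $X$, and fixed points $x_k^*$ with $\|x^*_{k+1}-x^*_k\|\le\delta$. Then
$$\frac{\alpha q}{T}\sum_{k=1}^T\|\mathsf G_k(x_k)-x_k\|^2\le\frac{\|x_1-x_1^*\|^2}{T}+\delta(4X+\delta).$$

## 3 Problem Formulation and the Exact Error Floor

Let $E$ be a real normed space, and let $\mathsf G_k:\mathcal X\to E$, $k\ge1$, be nonexpansive on a set $\mathcal X\subseteq E$ that contains the iterates (1). We make two assumptions.

**Assumption 3.1** *(Slowly varying operators)* There is a modulus $\omega$ such that $\|\mathsf G_j(x)-\mathsf G_k(x)\|\le\omega(|j-k|)$ for all $x\in\mathcal X$ and $j,k\ge1$.

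**Assumption 3.2** *(Bounded values)* The set $\{x_1\}\cup\{\mathsf G_k(x_k):k\ge1\}$ has diameter at most $D$, where $D>0$.

The main case of Assumption 3.1 is $\omega(\ell)=\varepsilon\ell$. It arises from sampling an operator that is Lipschitz in time, and then $\varepsilon$ is proportional to the sampling period. Assumption 3.2 holds whenever the $\mathsf G_k$ are self-maps of a convex set of diameter $D$. Fixed points are not required to exist.

To describe the floor, put $b(u)=\lfloor\log u/\log q\rfloor$ for $0<u<1$, and $p_\ell=1-q^\ell$. For bounded $c:\mathbb N\to[0,\infty)$ with $c(0)=0$, define $(\mathsf Pc)(0)=0$ and
$$(\mathsf Pc)(\ell)=\int_0^{p_\ell}c\big(\ell-b(1-u)+b(u/p_\ell)\big)\,du,\qquad \ell\ge1.$$
By Lemma A.2, exactly one such function $c=c_\omega$ solves the obstacle equation
$$c=\min\{D,\ \omega+\mathsf Pc\}.\tag{2}$$
We set
$$F(\omega)=\sum_{j\ge1}\alpha q^{j-1}c_\omega(j)=\frac{(\mathsf Pc_\omega)(1)}{\alpha}.\tag{3}$$
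This number depends only on $\omega$, $\alpha$ and $D$. It lies in $[0,D]$ and is positive unless $\omega=0$.

**Theorem 3.1** *(Exact error floor)* Fix $\alpha$, $D$ and a modulus $\omega$.

(a) Under Assumptions 3.1 and 3.2, for every $k\ge1$,
$$\|\mathsf G_k(x_k)-x_k\|\le F(\omega)+\frac{2D}{\sqrt{\alpha qk}}.\tag{4}$$

(b) There are nonexpansive self-maps $\mathsf G_k$ of the closed ball of radius $D/2$ in $\ell^\infty$ that satisfy Assumption 3.1 and $\mathsf G_k(0)=0$, and a point $x_1$ in that ball, such that
$$\|\mathsf G_k(x_k)-x_k\|=F(\omega)\qquad\text{for all }k\ge1.$$

Thus $F(\omega)$ is the largest possible upper limit of the residual. By (b), it is also the largest possible long-run mean, even among operators with a common fixed point. In particular, the conclusion of Proposition 2.2 for $\delta=0$ fails in $\ell^\infty$, however slowly the operators vary. For $\omega=0$, estimate (4) recovers Proposition 2.1 with a larger constant.

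The second theorem evaluates $F$. Define
$$\kappa(\alpha)=\alpha(1-\alpha)(2-\alpha)-\alpha^3\sum_{i,j\ge1}(q^i+q^j-1)_+.\tag{5}$$
The sum has finitely many nonzero terms, and none when $\alpha\ge1/2$.

**Theorem 3.2** *(Cube-root law)*

(a) For every modulus $\omega$ and every real $L>0$,
$$F(\omega)\le\frac{D}{\alpha L}+\frac{\alpha}{q}\sum_{\ell\ge1}\Big(1-\frac{\ell}{L}\Big)_+\omega(\ell).\tag{6}$$

(b) Let $\omega(\ell)=\varepsilon\ell$ with $\varepsilon>0$. Then $F(\omega)\le\big(9\varepsilon D^2/(8\alpha q)\big)^{1/3}$. Moreover, for an absolute constant $C$,
$$|F(\omega)-\rho|\le\frac{C\rho^2}{D},\qquad\text{where}\quad\rho=\Big(\frac{9\,\varepsilon D^2}{8\,\kappa(\alpha)}\Big)^{1/3}.\tag{7}$$

(c) The function $\kappa$ has its unique maximum at $\alpha=1/2$, where $\rho=(3\varepsilon D^2)^{1/3}$. As $\alpha\to0$, $\kappa(\alpha)/\alpha\to\pi^2/6$.

The exponent has a heuristic explanation. The operator $\mathsf P$ describes a centered random walk on time lags, absorbed at zero. In (2) one pays $\varepsilon\ell$ for a step at lag $\ell$, or pays $D$ to stop. From lag 1 the walk reaches lag $L$ with probability about $1/L$, at a cost of about $\varepsilon L^3$. Stopping becomes worthwhile when $\varepsilon L^3\approx D$, which leaves a floor of about $D/L$.

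## 4 The Hilbert Case

An inner product improves the constant but leaves the exponent unchanged. In this section $o(1)$ refers to $\varepsilon\to0$ and depends only on $\varepsilon$, $\alpha$ and $X$.

**Theorem 4.1** *(Hilbert spaces)* Let $\omega(\ell)=\varepsilon\ell$ and $\rho_H=\big(2\varepsilon X^2/(\alpha q)\big)^{1/3}$.

(a) If $E$ is a Hilbert space, Assumption 3.1 holds, and $\|x_k\|\le X$ for all $k$, then
$$\limsup_{k\to\infty}\|\mathsf G_k(x_k)-x_k\|\le(1+o(1))\rho_H.$$

(b) There are nonexpansive self-maps of the Euclidean disc of radius $X$ satisfying Assumption 3.1, and an initial point, for which every residual is at least $(1-o(1))\rho_H$.

(c) Replace $\alpha$ in (1) by $\alpha_k\in[0,1]$, chosen by any rule with full knowledge of $x_1$ and $\mathsf G_1,\dots,\mathsf G_k$. Then (b) remains true with the lower bound $(1-o(1))(2\varepsilon X^2)^{1/3}$.

For $\alpha=1/2$ and a ball of diameter $D$, the Hilbert floor is asymptotic to $(2\varepsilon D^2)^{1/3}$. The worst normed space is therefore worse than the Euclidean plane by a factor of only $(3/2)^{1/3}\approx1.145$.

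**Remark 4.1** The cube root is a property of the KM iteration and is not a limit on all algorithms. For self-maps of a convex set of diameter $D\ge\varepsilon$, consider Halpern's anchoring [15] with constant weight, $x_{k+1}=\tau x_1+(1-\tau)\mathsf G_k(x_k)$. The usual contraction argument gives $\limsup\|x_{k+1}-x_k\|\le\varepsilon/\tau$. The floor is then at most $\varepsilon/\tau+\tau D$, which is $2\sqrt{\varepsilon D}$ if $\tau$ is tuned to $\varepsilon/D$.

## 5 The Evolution Equation

The continuous-time form of (1), singled out in [1, Section 6] as little studied, is
$$u'(t)=\mathsf G(u(t);t)-u(t).\tag{8}$$
Because (7) is uniform in $\alpha$, it passes to this limit.

**Corollary 5.1** *(Sharp constant in continuous time)* Let $\mathcal X$ be a closed convex set of diameter at most $D$ in a Banach space. Let $\mathsf G(\cdot;t):\mathcal X\to\mathcal X$ be nonexpansive, with $\|\mathsf G(x;t)-\mathsf G(x;s)\|\le\varepsilon|t-s|$. Then every solution $u:[0,\infty)\to\mathcal X$ of (8) satisfies, for $t>0$,
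$$\|u'(t)\|\le\rho_0+\frac{C\rho_0^2}{D}+\frac{2D}{\sqrt t},\qquad\rho_0=\Big(\frac{27\,\varepsilon D^2}{4\pi^2}\Big)^{1/3}.$$
There is an instance with $\|u'(t)\|\ge\rho_0-C\rho_0^2/D$ for all $t$.

*Proof.* Euler's scheme for (8) with step $\alpha=t/k$ is iteration (1) with modulus $\alpha\varepsilon\ell$. The right side of (8) is Lipschitz, so $x_{k+1}\to u(t)$ as $k\to\infty$. The upper bound follows from (4), (7) and $\kappa(\alpha)/\alpha\to\pi^2/6$.

For the lower bound, let $(\mathsf G^n_k,x^n_k)$, $n\ge2$, be the instance of Theorem 3.1(b) with $\alpha=1/n$ and modulus $\varepsilon\ell/n$. Let $E$ be the Banach space of bounded sequences $(x^n)_n$ in $\ell^\infty$ modulo null sequences, with norm $\limsup_n\|x^n\|$. Let $\mathcal X$ be its closed ball of radius $D/2$. Each element of $\mathcal X$ has a representative with all $\|x^n\|\le D/2$. With $k_n(t)=1+\lfloor nt\rfloor$, define
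$$\mathsf G\big((x^n)_n;t\big)=\big(\mathsf G^n_{k_n(t)}(x^n)\big)_n,\qquad u(t)=\big(x^n_{k_n(t)}\big)_n.$$
These operators satisfy the hypotheses. In the $n$-th instance, the vector $\mathsf G^n_k(x^n_k)-x^n_k$ changes by at most $(2D+\varepsilon)/n$ per step. Hence
$$\big\|u(t+s)-u(t)-s\big(\mathsf G(u(t);t)-u(t)\big)\big\|\le(2D+\varepsilon)s^2,$$
so $u$ solves (8). Its speed is the upper limit of the discrete floors, and (7) gives the claim. ∎

## 6 Connections with Existing Work

The closest results for running iterations are Proposition 2.2 and its extension to inexact operators by Dall'Anese, Simonetto and Bernstein [9]. These rely on an inner product and on the motion of the fixed points. Their hypotheses and ours are independent of each other. Tracking in arbitrary norms is well understood under contraction; see, e.g., [10]. Without strong convexity, Kamijima, Marumo and Takeda [11] study the objective gap of a running accelerated proximal gradient method, and they too point out that minimizers can jump under slow variation. Vigeral [12] studies evolution equations with a slowly varying parameter in Banach spaces, with attention to convergence of trajectories.

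For nonexpansive operators in normed spaces, the best earlier tool known to us is the bound of Bravo, Cominetti and Pavez-Signé [6] for KM iterations with errors $e_i$. For fixed $\alpha$, after $n$ steps it is of order
$$\frac{D}{\sqrt n}+\sum_{i\le n}\frac{\|e_i\|}{\sqrt{n-i+1}}.$$
One may regard the last $n$ steps of (1) as inexact steps for the current operator, with $\|e_i\|\le\varepsilon(n-i+1)$. This gives $O(Dn^{-1/2}+\varepsilon n^{3/2})$, which is $O(\varepsilon^{1/4}D^{3/4})$ for the best $n$. Theorem 3.2 improves the exponent to its optimal value and identifies the constant.

Our method builds on the time-invariant theory. The coupling of past iterates, including the independent coupling in Lemma A.3, comes from [2, 3]. Bravo and Cominetti [4] refined it to a recursion of optimal transport problems, and proved tightness by placing dual potentials in an $\ell^\infty$ cube and extending the resulting map. We follow that plan in Theorem 3.1(b). Nested transports are classical for concave costs [13], and the concavity in Lemma A.2 is the translation-invariant form of the quadrangle inequality of [5]. Recent developments of this framework [7, 8] concern a fixed operator. To our knowledge, the new elements here are the stationary equation (2), the absorption of the initial condition into the modulus, and the symmetry in Lemma A.1, which lets us evaluate the floor.

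## 7 Consequences for Time-Varying Optimization

Table 1 collects the sharp results. The two applications that follow require no information about the solution trajectory.

**Table 1.** Worst-case floors for Lipschitz variation, as $\varepsilon\to0$.

| Setting | Result | Floor |
|---|---|---|
| Normed space, diameter $D$ | Theorem 3.2(b) | $(9\varepsilon D^2/(8\kappa(\alpha)))^{1/3}$ |
| Same, $\alpha=1/2$ | Theorem 3.2(c) | $(3\varepsilon D^2)^{1/3}$ |
| Hilbert ball of diameter $D$ | Theorem 4.1 | $(\varepsilon D^2/(2\alpha q))^{1/3}$ |
| Equation (8), Banach space | Corollary 5.1 | $(27\varepsilon D^2/(4\pi^2))^{1/3}$ |

### 7.1 Douglas–Rachford splitting

Let $f_k,g_k$ be closed convex proper functions on $\mathbb R^n$ whose domains do not depend on $k$. Fix $\lambda>0$ and write $\mathsf C_f=2\,\mathrm{prox}_{\lambda f}-\mathsf I$. Let $\mathcal B$ be a compact convex subset of the ball of radius $X$. The bounded running Douglas–Rachford method of [1, Section 8.2] is
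$$z_{k+1}=\mathsf T_k(z_k),\qquad\mathsf T_k=\Pi_{\mathcal B}\big(\tfrac12\mathsf I+\tfrac12\mathsf C_{f_k}\mathsf C_{g_k}\big),\qquad z_1\in\mathcal B.$$

**Corollary 7.1** (a) If $f_{k+1}-f_k$ and $g_{k+1}-g_k$ are $\eta$-Lipschitz on their domains, then, as $\eta\to0$,
$$\limsup_{k\to\infty}\|\mathsf T_k(z_k)-z_k\|\le(2+o(1))(\lambda\eta X^2)^{1/3}.$$

(b) If these differences are bounded by $\sigma>0$ in absolute value, then for every $k$,
$$\|\mathsf T_k(z_k)-z_k\|\le6(2\lambda\sigma X^3)^{1/5}+12X/\sqrt k.$$

*Proof.* As a composition of two $1/2$-averaged operators, $\mathsf T_k$ is $2/3$-averaged [1, Proposition 2.1]. So (1) holds with $\alpha=2/3$ and $\mathsf G_k=\frac32\mathsf T_k-\frac12\mathsf I$, and Assumption 3.2 holds with $D=4X$.

If $p=\mathrm{prox}_{\lambda f}(x)$ and $\tilde p=\mathrm{prox}_{\lambda\tilde f}(x)$, strong convexity of the two proximal problems gives
$$\|p-\tilde p\|^2\le\lambda\big[(f-\tilde f)(\tilde p)-(f-\tilde f)(p)\big].$$
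Proximal maps $\ell$ samples apart therefore differ by at most $\lambda\eta\ell$ in case (a) and $\sqrt{2\lambda\sigma\ell}$ in case (b). The operators $\mathsf G_k$ differ by at most three times these amounts.

Case (a) is now Theorem 4.1(a) with $\varepsilon=3\lambda\eta$. In case (b), estimate (6) gives $F\le6X/L+3\sqrt{2\lambda\sigma}\,L^{3/2}$. Take $L=(X^2/(2\lambda\sigma))^{1/5}$ and apply (4). ∎

### 7.2 Value iteration for average rewards

Consider finite Markov decision problems with common state and action sets, rewards $R_k(s,a)$ and transition laws $P_k(\cdot\mid s,a)$. Per sample, let each reward change by at most $\eta_1$, and each transition law by at most $\eta_2$ in $\ell^1$. Let $\mathsf G_k$ be the undiscounted Bellman operator, and $\mathrm{sp}(x)=\max_sx(s)-\min_sx(s)$.

**Corollary 7.2** Run (1) with $\alpha=1/2$, and suppose that $\mathrm{sp}(x_1)\le H$ and $\mathrm{sp}(\mathsf G_k(x_k))\le H$ for all $k$. In the $k$-th problem, from any state, a policy that is greedy for $x_k$ has average reward within
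$$\big(18(2\eta_1+\eta_2H)H^2\big)^{1/3}+8H/\sqrt k$$
of the optimum.

*Proof.* The span is a norm on vectors modulo constants, and $\mathsf G_k$ is nonexpansive for it. On $\{\mathrm{sp}\le H\}$ our assumptions hold with $\varepsilon=2\eta_1+\eta_2H$ and $D=2H$. By (4) and Theorem 3.2(b), the displayed quantity bounds $M-m$, where $M$ and $m$ are the largest and smallest entries of $\mathsf G_k(x_k)-x_k$.

We conclude as in [16]. Every stationary policy $d$ satisfies $R_k^d+P_k^dx_k-x_k\le M$ entrywise, and a greedy one satisfies $R_k^d+P_k^dx_k-x_k\ge m$. Multiplying by the Cesàro limit of the powers of $P_k^d$ gives the same inequalities for the average rewards. ∎

## 8 Numerical Example

Let $\alpha=1/2$ and $\omega(\ell)=\varepsilon\ell$. The kernel (13) of the appendix is then $\Gamma(\ell,m)=(1-2^{-\min\{\ell,m\}})2^{-|\ell-m|}$. Suppose that $\mu\ge0$ solves $\sum_{m\le N}\Gamma(\ell,m)\mu(m)=\varepsilon\ell$ for $1\le\ell\le N$. Then $c=\sum_{m\le N}\mu(m)\min\{\cdot,m\}$ solves (2) with $D=\sum_{m\le N} m\mu(m)$. Three small systems give the following values.

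| $N$ | $D/\varepsilon$ | Exact floor $F/\varepsilon$ | $(3\varepsilon D^2)^{1/3}/\varepsilon$ |
|---|---|---|---|
| 2 | 5.600 | 4.400 | 4.548 |
| 3 | 11.418 | 7.309 | 7.313 |
| 4 | 20.114 | 10.787 | 10.667 |

In these cases the asymptotic formula is accurate to within 4%, although $\varepsilon/D$ is not small.

## 9 Conclusions

Slow variation of the operator, together with boundedness, controls the residual of the running KM iteration at every late iterate and in every normed space. The worst-case floor is the number (3), and for Lipschitz variation it follows a cube-root law with an explicit constant. We have not determined the best constant for variable relaxations, or the floor in a prescribed finite-dimensional non-Euclidean norm.

## Appendix: Proofs of Theorems 3.1, 3.2 and 4.1

We begin with three lemmas about $\mathsf P$. Let $a(i)=\alpha q^i$ for $i\ge0$ and $a(i)=0$ for $i<0$. If $U$ is uniform on $(0,1)$, then $b(U)$ has law $a$. In particular,
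$$\mathbb E\,(b(U)-j)_+=q^{j+1}/\alpha,\qquad j\in\mathbb N.\tag{9}$$

For $\ell\ge1$ and $t\in\mathbb Z$, put $H_\ell(t)=\sum_{i=0}^{\ell-1}a(t-i)$. This function vanishes for $t<0$, equals $1-q^{t+1}$ for $0\le t\le\ell-1$, and equals $p_\ell q^{t-\ell+1}$ for $t\ge\ell-1$. Its level set $I_\ell(u)=\{t:H_\ell(t)>u\}$ is empty for $u\ge p_\ell$. For almost every $u\in(0,p_\ell)$ it is the integer interval
$$I_\ell(u)=[\,b(1-u),\ \ell-1+b(u/p_\ell)\,].\tag{10}$$
Consequently,
$$(\mathsf Pc)(\ell)=\int_0^1c(|I_\ell(u)|)\,du,\qquad\int_0^1|I_\ell(u)|\,du=\sum_tH_\ell(t)=\ell.$$

**Lemma A.1** *(Symmetry)* For $\ell,m\ge1$ let $K(\ell,m)=\int_0^1\min\{|I_\ell(u)|,m\}\,du$. Then $K(\ell,m)$ is the maximum of $\sum_{t\in W}H_\ell(t)$ over intervals $W$ of $m$ integers, and $K(\ell,m)=K(m,\ell)$.

*Proof.* For every such $W$,
$$\sum_{t\in W}H_\ell(t)=\int_0^1|I_\ell(u)\cap W|\,du\le K(\ell,m).$$
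The level sets are nested intervals. So some $W$ contains all those of size at most $m$ and is contained in all the others, and this $W$ gives equality. Thus
$$K(\ell,m)=\max_{s\in\mathbb Z}\sum_{i=0}^{\ell-1}\sum_{j=0}^{m-1}a(s-i-j),$$
which is symmetric in $\ell$ and $m$. ∎

Call a bounded $c:\mathbb N\to[0,\infty)$ with $c(0)=0$ a *subsolution* if (2) holds with $\le$, and a *supersolution* if it holds with $\ge$.

**Lemma A.2** *(Obstacle equation)* Every subsolution lies below every supersolution. Equation (2) has a unique solution, which is a bounded modulus.

*Proof.* The operator $\mathsf P$ is the transition operator of the Markov chain $\ell\mapsto|I_\ell(U)|$, absorbed at $0$. This chain is a nonnegative integer-valued martingale, so it is almost surely eventually constant. From $\ell\ge1$ it jumps to $0$ with probability $q^\ell>0$, so it is almost surely absorbed.

If $c_1$ is a subsolution and $c_2$ a supersolution, then $f=(c_1-c_2)_+$ is bounded, vanishes at $0$, and satisfies $f\le\mathsf Pf$. Hence $f\le\mathsf P^nf\to0$ pointwise. This proves comparison and uniqueness.

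Every bounded modulus can be written as
$$c(\ell)=\sum_{m\ge1}\mu(m)\min\{\ell,m\},\qquad\mu(m)=2c(m)-c(m-1)-c(m+1)\ge0,\tag{11}$$
with $\sum_mm\mu(m)=\sup c$. Then $\mathsf Pc=\sum_m\mu(m)K(\cdot,m)$, where we set $K=0$ if either argument is $0$. By its definition, $K$ is a modulus in its second argument. By Lemma A.1 it is also one in its first. So $\mathsf Pc$ is a bounded modulus. Iterating the right side of (2) from $c=0$ therefore gives an increasing sequence of moduli bounded by $D$, and its limit solves (2). ∎

From now on $\mu$ denotes the coefficients (11) of $c=c_\omega$. Put $\Gamma(\ell,m)=\min\{\ell,m\}-K(\ell,m)$, which is symmetric, and $g=c-\mathsf Pc$. Then
$$g(\ell)=\sum_m\Gamma(\ell,m)\mu(m)\le\omega(\ell),\qquad\sum_mm\mu(m)\le D,\qquad\alpha F(\omega)=\sum_m(1-q^m)\mu(m).\tag{12}$$
Moreover $g(\ell)=\omega(\ell)$ whenever $c(\ell)<D$. For $m=\ell+j$ with $j\ge0$, we have
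$$\Gamma(\ell,m)=\int_0^1(|I_\ell(u)|-m)_+\,du=\int_0^{p_\ell}\big(b(u/p_\ell)-b(1-u)-j\big)_+\,du.\tag{13}$$

**Lemma A.3** *(Kernel estimates)* Let $\xi=b(U)-b(1-U)$, and define
$$\gamma(j)=\mathbb E\,(\xi-|j|)_+,\qquad\Gamma_0(\ell,m)=\frac{q}{1-q^2}\big(q^{|\ell-m|}-q^{\ell+m}\big).$$
For $\ell,m\ge1$:

*i)* $\Gamma_0(\ell,m)\le\Gamma(\ell,m)\le2\Gamma_0(\ell,m)$;

*ii)* $(1-q^{\min\{\ell,m\}})\,\gamma(m-\ell)\le\Gamma(\ell,m)\le\gamma(m-\ell)\le q^{|m-\ell|+1}/\alpha$;

*iii)* $S:=\sum_{j\in\mathbb Z}\gamma(j)=\frac12\mathbb E\,\xi^2=\kappa(\alpha)/\alpha^3$, and $q/\alpha^2\le S\le2q/\alpha^2$.

*Proof.* By symmetry we may take $m=\ell+j$ with $j\ge0$.

*i)* Let $A,B$ be independent with law $a$. Let $J$ be the integer interval $[A,\ell-1+B]$ if $A<\ell$, and empty otherwise. Then $\Pr(t\in J)=H_\ell(t)$. For a maximizing $W$ in Lemma A.1, (9) gives
$$\Gamma(\ell,m)=\mathbb E\,|J\setminus W|\ge\mathbb E\,(|J|-m)_+=\sum_{i=0}^{\ell-1}\alpha q^i\,\frac{q^{i+j+1}}{\alpha}=\Gamma_0(\ell,m).$$
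Dropping $b(1-u)$ from (13) gives
$$\Gamma(\ell,m)\le\frac{p_\ell\,q^{j+1}}{\alpha}=\frac{1+q}{1+q^\ell}\,\Gamma_0(\ell,m).$$

*ii)* The function $b$ is nonincreasing. Using $b(u/p_\ell)\le b(u)$ in (13) gives $\Gamma(\ell,m)\le\gamma(j)$. Using $b(1-u)\le b(1-u/p_\ell)$ instead gives $\Gamma(\ell,m)\ge p_\ell\gamma(j)$. The last inequality follows from $\xi\le b(U)$ and (9).

*iii)* For $n\in\mathbb N$ we have $\sum_j(n-|j|)_+=n^2$. Since $\xi$ is symmetric,
$$S=\tfrac12\mathbb E\,\xi^2=\mathbb E\,b(U)^2-\mathbb E\,[b(U)b(1-U)].$$
The first term is $q(1+q)/\alpha^2$. The second is $\sum_{i,j\ge1}\Pr(1-q^j\le U\le q^i)$, which is the sum in (5). Letting $\ell\to\infty$ in *i)* and *ii)* gives $q^{|j|+1}/(1-q^2)\le\gamma(j)\le q^{|j|+1}/\alpha$. Summing over $j$ gives the bounds on $S$. ∎

We prove Theorem 3.2 first, because (6) is needed for the transient in (4).

### Proof of Theorem 3.2

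*Case (a).* We have $\frac{\alpha^2}{q}\Gamma_0(\ell,m)=z(\ell-m)-z(\ell+m)$, where $z(j)=\frac{1-q}{1+q}q^{|j|}$ is a symmetric probability on $\mathbb Z$. Summing gives
$$\frac{\alpha^2}{q}\sum_{\ell\ge1}\Gamma_0(\ell,m)=1-q^m,\qquad\frac{\alpha^2}{q}\sum_{\ell\ge1}\ell\,\Gamma_0(\ell,m)=m.$$
Since $0\le\Gamma_0\le\Gamma$, it follows that
$$1-q^m-\frac mL\le\frac{\alpha^2}{q}\sum_{\ell\ge1}\Big(1-\frac\ell L\Big)_+\Gamma(\ell,m).$$
Multiplying by $\mu(m)/\alpha$, summing over $m$ and using (12) gives (6).

*Case (b).* Let $r=\lfloor L\rfloor$ and $s=\sqrt{r(r+1)}$. Since $2r+1\ge2s$,
$$\sum_{\ell\ge1}\Big(1-\frac\ell L\Big)_+\ell=\frac{s^2}{2}-\frac{s^2(2r+1)}{6L}\le\frac{s^2}{2}-\frac{s^3}{3L}\le\frac{L^2}{6}.$$
Taking $L^3=3qD/(\alpha^2\varepsilon)$ in (6) gives the explicit bound.

For (7), we compute $\sum g(\ell)$ and $\sum\ell g(\ell)$ in two ways. All implied constants below are absolute. Let $N$ be the least $\ell$ with $c(\ell)=D$, which is finite because $c(\ell)\ge\min\{D,\varepsilon\ell\}$. Then $\mu$ is supported on $[1,N]$ and $\sum m\mu(m)=D$. Put $n=\alpha N$ and $M=\sum\mu(m)$.

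For $\ell<N$ we have $g(\ell)=\varepsilon\ell$. For $\ell\ge N\ge m$ we have $\Gamma_0(\ell,m)=q^{\ell-N}\Gamma_0(N,m)$, so Lemma A.3 *i)* gives $0\le g(\ell)\le2q^{\ell-N}\varepsilon N$. Hence
$$\sum_\ell g(\ell)=\frac{\varepsilon}{\alpha^2}\Big(\frac{n^2}{2}+O(n)\Big),\qquad\sum_\ell\ell g(\ell)=\frac{\varepsilon}{\alpha^3}\Big(\frac{n^3}{3}+O(n+n^2)\Big).\tag{14}$$

For the second computation, set $\Gamma(\ell,m)=0$ for $\ell\le0$. Lemma A.3 *ii)* gives, for $\ell\in\mathbb Z$ and $m\ge1$,
$$0\le\gamma(m-\ell)-\Gamma(\ell,m)\le\frac{q^{m+1}}{\alpha}\,q^{\mathrm{dist}(\ell,[0,m])}.$$
Since $\gamma$ is even, $q/\alpha^2\le S$ and $(1+\alpha m)^2q^m=O(1)$, we get
$$\sum_\ell\Gamma(\ell,m)=S+O\big(S(1+\alpha m)q^m\big),\qquad\sum_\ell\ell\,\Gamma(\ell,m)=Sm+O(S/\alpha).$$
Also $\Gamma_0(1,m)=q^m$, so $\sum q^m\mu(m)\le g(1)\le\varepsilon$. On the support of $\mu$ we have $\alpha m\le n$. Summing against $\mu$ therefore yields
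$$\sum_\ell g(\ell)=SM+O\big(S\varepsilon(1+n)\big),\qquad\sum_\ell\ell g(\ell)=SD+O(SM/\alpha).\tag{15}$$

By (12), $F=M/\alpha+O(\varepsilon/\alpha)$. Comparing (14) with (15), and using $S=\kappa/\alpha^3\le2/\alpha^2$, we obtain
$$F=\frac{\varepsilon}{\kappa}\Big(\frac{n^2}{2}+O(1+n)\Big),\qquad D=\frac{\varepsilon}{\kappa}\Big(\frac{n^3}{3}+O(1+n^2)\Big).$$
Let $n_0=(3\kappa D/\varepsilon)^{1/3}$, so that $\rho=\varepsilon n_0^2/(2\kappa)=3D/(2n_0)$. If $n_0\ge1$, the second relation gives
$$|n-n_0|\le\frac{|n^3-n_0^3|}{n^2+n_0^2}=O(1).$$
The first then gives $F=\rho(1+O(1/n_0))$, which is (7). If $n_0<1$, then $0\le F\le D<\rho$, so $|F-\rho|\le\rho\le\rho^2/D$.

*Case (c).* On $[1/2,1)$, the function $\kappa(\alpha)=\alpha(1-\alpha)(2-\alpha)$ decreases strictly from $3/8$. For $\alpha<1/2$, keeping only the term $i=j=1$ in (5) gives $\kappa(\alpha)\le2\alpha-3\alpha^2+2\alpha^4$. This polynomial has derivative $2(1+\alpha)(1-2\alpha)^2$ and equals $3/8$ at $1/2$, so $\kappa(\alpha)<3/8$.

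Finally, $\xi$ differs from $\log(U/(1-U))/\log q$ by at most $1$. As $\alpha\to0$, $\alpha\xi$ thus converges in $L^2$ to the standard logistic variable $\log((1-U)/U)$, whose variance is $\pi^2/3$. Hence $\kappa/\alpha=\frac12\mathbb E(\alpha\xi)^2\to\pi^2/6$. ∎

### Proof of Theorem 3.1

Both parts use one identity. If $(y_j)_{j\in\mathbb Z}$ is bounded and $x_{k+1}=\sum_ia(i)y_{k-i}$, then telescoping gives
$$x_{k+1}-x_{k+1-\ell}=\sum_{t\ge0}H_\ell(t)\,(y_{k-t}-y_{k-t-1}).\tag{16}$$

*Case (a).* Put $y_j=\mathsf G_j(x_j)$ for $j\ge1$ and $y_j=x_1$ for $j\le0$. Then $x_{k+1}=\sum_ia(i)y_{k-i}$ for $k\ge0$, and (16) is a finite sum for $k\ge\ell$. Write $H_\ell$ as the integral of the indicators of its level sets, and telescope over each interval (10). For $m,\ell\ge1$ this gives
$$x_{m+\ell}-x_m=\int_0^{p_\ell}\big(y_{m+\ell-1-b(1-u)}-y_{m-1-b(u/p_\ell)}\big)\,du.\tag{17}$$
The two indices in the integrand differ by $|I_\ell(u)|$.

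Now fix $k\ge1$, and define
$$w(m)=\frac{D\,(k-m)_+}{k},\qquad\hat c(\ell)=\sup_{m\in\mathbb Z}\big(\|y_{m+\ell}-y_m\|-w(m)\big)_+.$$
Then $\hat c(0)=0$ and $\hat c\le D$. Indices $m\le0$ contribute nothing, because $w(m)\ge D$ there. We have $w(m-i)\le w(m)+Di/k$ for $i\ge0$, and $\int_0^{p_\ell}(1+b(u/p_\ell))\,du\le1/\alpha$. So for $m,\ell\ge1$, Assumption 3.1 and (17) give
$$\|y_{m+\ell}-y_m\|\le\omega(\ell)+\|x_{m+\ell}-x_m\|\le\omega(\ell)+(\mathsf P\hat c)(\ell)+w(m)+\frac{D}{\alpha k}.$$
Thus $\hat c$ is a subsolution for the modulus $\omega+\omega_0$, where $\omega_0(0)=0$ and $\omega_0(\ell)=D/(\alpha k)$ for $\ell\ge1$.

The sum $c_\omega+c_{\omega_0}$ is a supersolution for this modulus. Indeed, at each $\ell$, either one summand equals $D$ or the sum equals $\omega+\omega_0+\mathsf P(c_\omega+c_{\omega_0})$. Lemma A.2 gives $\hat c\le c_\omega+c_{\omega_0}$, and so
$$\|y_k-x_k\|\le\sum_{j\ge1}\alpha q^{j-1}\|y_k-y_{k-j}\|\le\sum_{j\ge1}\alpha q^{j-1}\Big(\hat c(j)+\frac{Dj}{k}\Big)\le F(\omega)+F(\omega_0)+\frac{D}{\alpha k}.$$

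Put $\vartheta=(\alpha qk)^{-1/2}$. Since $\sum_{\ell\ge1}(1-\ell/L)_+\le L/2$, optimizing (6) gives $F(\omega_0)\le\sqrt2D\vartheta$. If $\vartheta\le1/2$, then $D/(\alpha k)\le D\vartheta^2\le D\vartheta/2$, and (4) follows. If $\vartheta>1/2$, then (4) follows from $\|y_k-x_k\|\le D$.

*Case (b).* Let $W_{\ell,m}$ be a maximizing interval in Lemma A.1, and put
$$\psi_\ell(t)=\sum_m\mu(m)\,\mathbf 1_{W_{\ell,m}}(t)\ge0.$$
By (11), the sum of $\psi_\ell$ over any $n$ integers is at most $c(n)\le D$. By Lemma A.1, $\sum_tH_\ell(t)\psi_\ell(t)=(\mathsf Pc)(\ell)$.

Work in $\ell^\infty$ over the countable set of pairs $(\ell,s)$ with $\ell\ge1$ and $s\in\mathbb Z$. For $k\in\mathbb Z$ define
$$y_k(\ell,s)=-\frac D2+\sum_{t\ge s-k}\psi_\ell(t),\qquad x_{k+1}=\sum_ia(i)\,y_{k-i}.$$
These points lie in the ball of radius $D/2$, and $x_{k+1}=qx_k+\alpha y_k$. Letting $s\to\infty$ shows that $\|x_k\|=D/2$.

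By construction $\|y_j-y_k\|\le c(|j-k|)$. Evaluating (16) at the coordinate $(\ell,k)$ gives $\|x_{k+1}-x_{k+1-\ell}\|\ge(\mathsf Pc)(\ell)$. Since $c\le\omega+\mathsf Pc$, we obtain
$$\|y_j-y_k\|\le\|x_j-x_k\|+\omega(|j-k|)\qquad\text{for all }j,k\in\mathbb Z.\tag{18}$$

Following McShane [14], for each coordinate $\iota$ put
$$\phi_{k,\iota}(x)=\inf_{j\in\mathbb Z}\big\{y_j(\iota)+\|x-x_j\|+\omega(|k-j|)\big\},$$
$$\mathsf G_k(x)(\iota)=\max\big\{-\|x\|,\ \min\{\phi_{k,\iota}(x),\|x\|\}\big\}.$$
Each coordinate is 1-Lipschitz in $x$, so $\mathsf G_k$ is nonexpansive. Assumption 3.1 holds because $\omega$ is nondecreasing and subadditive. Since $\|\mathsf G_k(x)\|\le\|x\|$, the ball is invariant and $0$ is fixed.

By (18), $\phi_{k,\iota}(x_k)=y_k(\iota)$. As $\|y_k\|\le D/2=\|x_k\|$, it follows that $\mathsf G_k(x_k)=y_k$. Hence $(x_k)_{k\ge1}$ is generated by (1). Finally,
$$F(\omega)=\frac{(\mathsf Pc)(1)}{\alpha}\le\frac{\|x_{k+1}-x_k\|}{\alpha}=\|y_k-x_k\|\le\sum_{j\ge1}\alpha q^{j-1}c(j)=F(\omega).\qquad∎$$

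### Proof of Theorem 4.1

*Case (a).* Let $r_k=\mathsf G_k(x_k)-x_k$ and $R=\limsup\|r_k\|\le2X/\alpha$. Since $\mathsf G_{k+1}(x_{k+1})-\mathsf G_k(x_k)=r_{k+1}-qr_k$, we have
$$\|r_{k+1}-qr_k\|\le\alpha\|r_k\|+\varepsilon.$$
This gives $\|r_{k+1}\|\le\|r_k\|+\varepsilon$. Squaring and expanding also gives
$$q\|r_{k+1}-r_k\|^2\le\alpha\big(\|r_k\|^2-\|r_{k+1}\|^2\big)+2\alpha\varepsilon\|r_k\|+\varepsilon^2.\tag{19}$$

Fix $n\ge1$. Summation by parts, with $x_{j+1}-x_j=\alpha r_j$, yields
$$\alpha\sum_{j=k-n}^{k-1}\|r_j\|^2=\langle r_k,x_k\rangle-\langle r_{k-n},x_{k-n}\rangle-\sum_{j=k-n}^{k-1}\langle r_{j+1}-r_j,x_{j+1}\rangle.$$
On the left, $\|r_j\|\ge\|r_k\|-n\varepsilon$. Bound the last sum by Cauchy–Schwarz and (19), and let $k\to\infty$ along a subsequence with $\|r_k\|\to R$. The telescoped term $\|r_{k-n}\|^2-\|r_k\|^2$ then has nonpositive upper limit, so
$$\alpha(R-n\varepsilon)_+^2\le\frac{2XR}{n}+X\sqrt{\frac{2\alpha\varepsilon R+\varepsilon^2}{q}}.$$
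We may assume $R\ge\rho_H$. With $n=\lceil\varepsilon^{-1/2}\rceil$, each of $n\varepsilon$, $1/n$ and $\varepsilon$ is $o(\rho_H)$. Thus $\alpha R^2\le(1+o(1))X\sqrt{2\alpha\varepsilon R/q}$, which is the claim.

*Case (b).* Identify the plane with $\mathbb C$, and let $\mathcal B$ be the disc of radius $X$. For small $\theta>0$ put $\zeta=(e^{i\theta}-q)/\alpha$, so that $|\zeta|^2=1+4q\sin^2(\theta/2)/\alpha^2$. Define
$$x_k=\frac{Xe^{ik\theta}}{|\zeta|},\qquad\mathsf G_k(x)=\Pi_{\mathcal B}\Big(\frac{\zeta}{|\zeta|}\big(x+(|\zeta|-1)x_k\big)\Big).$$
These maps are nonexpansive and $\mathsf G_k(x_k)=\zeta x_k$, so (1) holds. Consecutive operators differ by at most
$$(|\zeta|-1)|x_{k+1}-x_k|\sim\frac{Xq\theta^3}{2\alpha^2}.$$
Choose $\theta$ so that this bound equals $\varepsilon$. Every residual is then $|x_{k+1}-x_k|/\alpha\sim X\theta/\alpha\sim\rho_H$.

*Case (c).* Start from $x_1=X$. Once $x_k$ is determined, put
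$$\mathsf G_k(x)=\Pi_{\mathcal B}\big(e^{i\theta}(x+(\sec\theta-1)x_k)\big).$$
If $X\cos\theta\le|x_k|\le X$, then $\mathsf G_k(x_k)=Xe^{i\theta}x_k/|x_k|$. Both $x_k$ and $\mathsf G_k(x_k)$ have component at least $X\cos\theta$ in the direction of $x_k$. So $X\cos\theta\le|x_{k+1}|\le X$ for any $\alpha_k\in[0,1]$.

By induction, every residual lies between $X\sin\theta$ and $2X\sin(\theta/2)$. Consecutive operators therefore differ by at most $2X(\sec\theta-1)\sin(\theta/2)\sim X\theta^3/2$. Choosing $\theta$ so that this bound equals $\varepsilon$ completes the proof. ∎
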